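# A Quadratic Threshold for Optimal Recommendations with Perturbed Interests

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recommendations change the interests of users, and social influence spreads these changes. Lu, Ioannidis, Bhagat, and Lakshmanan expressed the resulting steady-state welfare problem, for a large catalog, as a nonconvex quadratic program. Its semidefinite relaxation was exact in all their experiments, and they asked how widely this holds. For $n$ users with full-rank $d$-dimensional profiles, general theory guarantees exactness only for $n\le d$.

We study the question when arbitrary profiles of norm at most one receive a Gaussian perturbation of typical length $\sigma\le1$, and the weight of inherent interests is bounded away from zero. If the influence matrix has bounded spectral norm, the relaxation is exact with high probability for $n\le c\sigma^2d^2$, under any mixture of attraction and aversion. Up to a polylogarithmic factor, the same holds on every network, provided that no hub is nearly neutral between attraction and aversion. Conversely, for $\sigma$ below an absolute constant and polynomially bounded $n\ge C(d+\sigma^2d^2)$, no polynomial-time algorithm solves the perturbed problem unless NP = RP, even on the complete graph.

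**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Data Mining; G.1.6 [Numerical Analysis]: Optimization

**Keywords:** Recommender Systems; Interest Evolution; Semidefinite Relaxation; Smoothed Analysis

## 1. INTRODUCTION

A user who is repeatedly shown one kind of content may grow fond of it or tire of it. Her friends then inherit part of her reaction. A recommender that maximizes long-run utility must therefore choose its suggestions to all users jointly.

Lu et al. [16] modeled these effects and reduced the choice to a quadratic program over $n$ balls in $\mathbb R^d$. They relaxed it to a semidefinite program (SDP). Outside a few special cases, they obtained only an approximation guarantee. Yet every instance they tried, with $d=10$ and up to a few hundred coupled users, had a rank-one solution and was thus solved exactly. They left open whether exactness holds for a wider class of instances.

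Behind this lies a question about the problem itself: how many interacting users can be served optimally in polynomial time? We study it through *smoothed analysis* [20]. An adversary chooses the network, the behaviors, and the inherent profiles. Each profile is then perturbed by a Gaussian vector of typical length $\sigma$. The network and the behaviors are not randomized.

Our contributions are as follows. Throughout, unperturbed profiles have norm at most one, $\sigma\le 1$, and inherent interests have weight bounded away from zero.

- We prove that the SDP has a unique, rank-one solution with high probability when $n\le c\sigma^2d^2$ and the influence matrix has bounded spectral norm. Attraction and aversion may be mixed arbitrarily (Section 4).
- We extend this to every network, at the cost of a factor $\log^7d$, provided that each hub has a net attraction or aversion bounded away from zero. We also prove the bound $n\le c\sigma^2d^2$ for general quadratic objectives of bounded spectral norm over a product of balls (Section 4).
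- We prove a matching hardness result. For $\sigma$ below an absolute constant and polynomially bounded $n\ge C(d+\sigma^2d^2)$, the perturbed problem has no polynomial-time algorithm unless NP = RP (Section 5).
- We show unconditionally that the SDP can fail from $n=C(d+\sigma^2d^2)$ on, even with only attractive users, and even with independent centered Gaussian profiles (Section 5).

Thus, for fixed small $\sigma$ and influence matrices of bounded norm, exactness of the SDP and tractability of the problem end at the same population size, $\Theta(\sigma^2d^2)$. Unless NP = RP, no efficient algorithm extends the range of the algorithm in [16] by more than a constant factor.

The threshold has a simple interpretation. The relaxation can steer everyone towards a fictitious feature, on which nobody has an inherent opinion. This can gain about $1/d$ per user over steering them towards a real feature. On the other hand, the perturbation gives the population a net preference of size $\sigma\sqrt n$ in some real direction. The two effects balance when $n/d\approx\sigma\sqrt n$.

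## 2. RELATED WORK

Recommendation under evolving interests has been studied through preference dynamics [12], optimal control on networks [17], and bandits with latent dynamics [10]. We keep the model and the stationary strategies of [16]. That paper identifies four tractable cases: attraction dominance with nonnegative profiles (via [25]), uniform aversion dominance, no personalization, and no social network. Our results require none of these.

The problem is a quadratic matrix program with $n$ constraints and $d$ columns. Its relaxation has the correct value when $n\le d$ [4, 23]. Without a linear term, the rank bound of Barvinok [3] and Pataki [18] extends this to about $d^2/2$ constraints. Beck, Drori, and Teboulle [5] interpolate between the two: a linear term of rank $s$ permits $\binom{d+2}2-\binom{s+1}2-1$ constraints. For profiles of full rank this is again $n\le d$. We recover the quadratic range with a linear term of full rank.

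Exactness for random quadratic programs is known when the quadratic terms are random and the constraints are sufficiently few [9, 23], or when there is a strong planted signal [2]. Analyses of the Burer–Monteiro method [8, 19] perturb the cost matrix to exclude spurious critical points of a factorized SDP. In our setting the quadratic term is adversarial, nothing is planted, and only the linear term is perturbed.

Our proofs use several known ideas. We apply Stein's identity [21] to the solution of a convex program, as is done in statistics [7]. Its tail bound comes from the Gaussian change of variables formula [22]. The continuity argument is modeled on proofs of local laws for random matrices [13]. Lemma 2 adapts a standard Hadamard product inequality [1], and Lemma 6 uses a classical method for bounding intermediate derivatives [14]. Our reduction encodes satisfiability as quadratic maximization over a polytope, in the spirit of [6]. The attraction of a fictitious feature is akin to random-field-induced order in physics [24].

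## 3. PROBLEM FORMULATION

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product. The symbols $\circ$, $|\cdot|$, and $\le$ act entrywise. Rows of $V,U,Z,\dots$ are denoted by $v_i,u_i,z_i,\dots$ and treated as column vectors. Let $\mathcal E$ be the set of $n\times n$ positive semidefinite matrices with diagonal entries at most one. It is closed under $\circ$. The letters $c,C$ denote positive constants whose values may change from line to line.

### 3.1 Interest Evolution and Social Welfare

We recall the model of [16]. At each step, with probability $\beta$, user $i$ copies the interests of a user drawn from row $i$ of a stochastic matrix $P$. Otherwise she adopts her inherent interests, an average of her past recommendations, or the negative of that average. These three choices have probabilities $\alpha_i,\gamma_i,\delta_i$, which sum to one.

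Let $u_i\in\mathbb R^d$ be her mean inherent profile and $v_i$ the mean item recommended to her. For a large catalog, a *strategy* is any $V\in\mathbb R^{n\times d}$ with all $\|v_i\|\le1$. Put
$$M=(1-\beta)(I-\beta P)^{-1},\qquad A=\operatorname{diag}(\alpha_i),\qquad D=\operatorname{diag}(\gamma_i-\delta_i).$$
The *influence matrix* $M$ is stochastic. By [16, Theorem 1], the steady-state welfare is
$$G(V)=\langle V,M(AU+DV)\rangle=\langle V,QV\rangle+2\langle B,V\rangle, \tag{1}$$
where $Q=(MD+DM^T)/2$ and $B=MAU/2$. Let $G^*$ be its maximum over strategies.

### 3.2 SDP Relaxation

Let $b=\operatorname{col}(B)$ stack the columns of $B$. The relaxation of [16] is
$$\max\ \Big\langle\begin{bmatrix}I_d\otimes Q&b\\ b^T&0\end{bmatrix},Y\Big\rangle\quad\text{subject to}\quad Y\succeq0,\quad \tau_i(Y)\le1\ \ (0\le i\le n). \tag{2}$$
Here $\tau_0(Y)$ is the last diagonal entry, and $\tau_i(Y)$ is the sum of the $d$ diagonal entries belonging to user $i$. We call (2) *exact* if its unique solution is $(x,1)(x,1)^T$, where $x=\operatorname{col}(V)$ for a strategy $V$. This strategy is then optimal.

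### 3.3 Perturbed Interests

A *base instance* consists of $P$, the behavior probabilities, and profiles $\bar u_i$ of norm at most one. Its *$\sigma$-perturbation* has
$$U=\bar U+\sigma Z,$$
where the entries of $Z$ are independent $\mathcal N(0,1/d)$. The case $\bar U=0$, $\sigma=1$ is a centered Gaussian prior on profiles.

We assume $\alpha_i\ge\alpha_0>0$ and $\beta\le\beta_0<1$. We write $\kappa=\|M\|\ge1$. If $P$ is doubly stochastic, then $\kappa=1$. For the random walk on an undirected graph, $\kappa^2$ is at most the ratio of the largest degree to the smallest.

For networks with large $\kappa$, fix $\eta>0$. An instance has *no neutral hubs* if every user $k$ satisfies
$$|\gamma_k-\delta_k|\ge\eta\qquad\text{or}\qquad \sum_iP_{ik}^2\le1/\eta .$$
The first alternative places no restriction on the network.

## 4. OPTIMAL RECOMMENDATIONS BELOW THE THRESHOLD

This section proves the following two theorems.

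**THEOREM 1.** *Let $0<\sigma\le1$, and take any base instance with $\alpha_i\ge\alpha_0$ and $\beta\le\beta_0$. For its $\sigma$-perturbation, the following hold.*

*(a) If $n\le c\sigma^2d^2/\kappa^2$, then (2) is exact with probability at least $1-Cd^5e^{-c\sqrt d/\kappa}$.*

*(b) If there are no neutral hubs and $n\le c\sigma^2d^2/\log^7d$, then (2) is exact with probability at least $1-C/d$.*

*The constants depend only on $\alpha_0,\beta_0$ and, in (b), on $\eta$.*

**THEOREM 2.** *Let $Q$ be any symmetric matrix with $\|Q\|\le1$. Let $B=\bar B+\sigma Z$, where the rows of $\bar B$ have norm at most one and $0<\sigma\le1$. If $n\le c\sigma^2d^2$, then (2) is exact with probability at least $1-Cd^5e^{-c\sqrt d}$, for absolute constants $c,C$.*

We construct a dual certificate by following the central path of the dual program. A Gaussian identity shows that a certain size parameter is very unlikely to lie in $(2,3]$ at any given point of the path. The parameter starts at or below 2, so it never crosses this interval. This keeps the dual matrix nonsingular.

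### 4.1 A Dual Certificate

For $\lambda\in\mathbb R^n$, write $\Lambda=\operatorname{diag}(\lambda)$ and $S=\Lambda-Q$. A *certificate* is a vector $\lambda\ge0$ such that $S\succeq d^{-2}I$, the matrix $V=S^{-1}B$ is a strategy, and $\lambda_i(1-\|v_i\|^2)=0$ for all $i$.

**LEMMA 1.** *If $B\ne0$ and a certificate exists, then (2) is exact.*

PROOF. Let $x=\operatorname{col}(V)$ and
$$N=\begin{bmatrix}I_d\otimes S&-b\\-b^T&\langle B,V\rangle\end{bmatrix}.$$
Then $N\succeq0$, its kernel is spanned by $(x,1)$, and $\langle B,V\rangle>0$. The objective of (2) equals
$$\sum_{i=1}^n\lambda_i\tau_i(Y)+\langle B,V\rangle\tau_0(Y)-\langle N,Y\rangle\ \le\ \sum_i\lambda_i+\langle B,V\rangle .$$
Equality holds at $Y=(x,1)(x,1)^T$. It requires $\langle N,Y\rangle=0$ and $\tau_0(Y)=1$, so it holds nowhere else. □

The certificate also controls numerical error. Suppose $Y$ is feasible and within $\varepsilon$ of the optimum. We may raise $\tau_0(Y)$ to one. Its last column $(x',1)$ then gives a strategy with $\|x'-x\|^2\le d^2\langle N,Y\rangle\le d^2\varepsilon$. The optimal strategy can therefore be computed to any number of bits in polynomial time.

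Both theorems will follow from one statement.

**PROPOSITION 1.** *Let $Q$ be symmetric, let $L$ be an invertible $n\times n$ matrix, and let $B=\bar B+LZ$. Suppose that, for some $\theta\ge1$:*

*(H1) $|\langle Q,\Xi\rangle|\le n$ for all $\Xi\in\mathcal E$, and $\sum_i\|\bar b_i\|\le n$, $\sum_{i,j}|L_{ij}|\le n$, $\|L^{-1}\|\le d$.*

*(H2) Whenever $0<\lambda_i\le2d^3$ for all $i$ and $S\succeq d^{-2}I$, every column $a=S^{-1}e_k$ with $\|L^Ta\|\le4$ satisfies*
$$a^T\Lambda a+|a^T(Q\circ\Xi)a|\le\theta\qquad\text{for all }\Xi\in\mathcal E.$$

*Put $\nu=\min\{n,\sqrt n\,\|L\|\}$. If $\theta n\le cd^2$, then a certificate exists with probability at least*
$$1-Cd^5\exp\big(-cd/\sqrt{d+\theta\nu}\big),$$
*where $c,C$ are absolute.*

We prove it in Sections 4.2–4.4. We may assume $n\le d^2/16$.

### 4.2 Sensitivity of the Central Path

For $\mu>0$, consider
$$f(\lambda)=\sum_i\lambda_i+\langle B,S^{-1}B\rangle-\mu\sum_i\log\lambda_i$$
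on the open convex set where all $\lambda_i>0$ and $S\succ0$. With $V=S^{-1}B$, its gradient and Hessian are
$$\partial_if=1-\|v_i\|^2-\mu/\lambda_i,\qquad H=2S^{-1}\circ VV^T+\mu\Lambda^{-2}\succ0 .$$
Let $\Omega$ be the set of pairs $(\mu,Z)$ for which $f$ has a critical point. This point is unique. By the implicit function theorem, $\Omega$ is open and the critical point is smooth on it. From now on all quantities are evaluated there, so
$$\|v_i\|^2+\mu/\lambda_i=1. \tag{3}$$

Define
$$T=S^{-1}L,\qquad X=TZ,\qquad m=\max_k\max\{\|t_k\|,\|x_k\|,\|z_k\|\}.$$
Call $(\mu,Z)\in\Omega$ *controlled* if $\mu\le d^3$ and $m\le4$. At such a point, (H1) gives
$$\sum_i\lambda_i\|v_i\|^2=\langle V,QV\rangle+\langle\bar B+LZ,V\rangle\le6n. \tag{4}$$
Together with (3) and $S^{-1}=TL^{-1}$, this yields
$$\mu\le\lambda_i\le\mu+6n\le2d^3,\qquad\|S^{-1}\|\le4\sqrt n\,d\le d^2. \tag{5}$$

Since $t_k=L^TS^{-1}e_k$, hypothesis (H2) applies to every column of $S^{-1}$ at a controlled point. Moreover, the controlled points with $\mu\ge\mu_1>0$ form a compact set. Indeed, $Z$ is bounded, and (5) confines $\lambda$ to a compact subset of the domain of $f$, where a limit of critical points is critical.

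**LEMMA 2.** *On $\Omega$, we have $H^{-1}\preceq\Lambda-Q\circ VV^T$.*

PROOF. For $p,y\in\mathbb R^n$,
$$2\langle\operatorname{diag}(y)V,\operatorname{diag}(p)V\rangle\le y^T(S\circ VV^T)y+p^T(S^{-1}\circ VV^T)p,$$
$$2\sum_i(1-\|v_i\|^2)y_ip_i\le\sum_i(1-\|v_i\|^2)(\lambda_iy_i^2+p_i^2/\lambda_i).$$
Adding these and using (3) gives $2y^Tp\le y^T(\Lambda-Q\circ VV^T)y+p^THp$. Take $p=H^{-1}y$. □

We use dots for directional derivatives and set $\xi=H^{1/2}\dot\lambda$. Since $\dot V=T\dot Z-S^{-1}\dot\Lambda V$, differentiating (3) gives
$$\xi=J\dot Z+\dot\mu\,H^{-1/2}\Lambda^{-1}\mathbf 1,\qquad J\dot Z:=H^{-1/2}\big(2t_i^T\dot Zv_i\big)_{i\le n}. \tag{6}$$
Fix a user $k$ and let $a=S^{-1}e_k$. For $R\in\{T,V,X\}$, define the linear map
$$K_R\,\xi=R^T\operatorname{diag}(a)H^{-1/2}\xi.$$
Then
$$\dot t_k=-K_T\xi,\qquad\dot v_k=\dot Z^Tt_k-K_V\xi,\qquad\dot x_k=\dot Z^Tt_k-K_X\xi. \tag{7}$$

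**LEMMA 3.** *At a controlled point,*
$$\|K_R\|_F^2\le16\theta,\qquad\|J\|_F^2\le Cn,\qquad\|J\|^2\le C\nu.$$

PROOF. The rows of $R$ have norm at most 4. By Lemma 2 and (H2),
$$\|K_R\|_F^2=\langle H^{-1},aa^T\circ RR^T\rangle\le16\,a^T\Lambda a-a^T(Q\circ VV^T\circ RR^T)a\le16\theta.$$
Similarly, by Lemma 2, (4), and (H1),
$$\|J\|_F^2=4\langle H^{-1},TT^T\circ VV^T\rangle\le64(6n+n).$$
Finally, if $p^THp=1$, the Cauchy–Schwarz inequality gives
$$\langle H^{1/2}p,J\dot Z\rangle=2\langle\operatorname{diag}(p)V,S^{-1}L\dot Z\rangle\le\sqrt2\,\|L^TS^{-1}L\|^{1/2}\|\dot Z\|_F.$$
Here $\|L^TS^{-1}L\|=\|L^TT\|\le4\sqrt n\,\|L\|$. Combine this with $\|J\|\le\|J\|_F$. □

### 4.3 A Forbidden Interval

If $\lambda$ were independent of $Z$, we would expect $\|x_k\|^2\approx\langle x_k,v_k\rangle\approx\|t_k\|^2$. The constraint $\|v_k\|\le1$ would then bound $t_k$ and $x_k$. We show that the dependence contributes an error of order only $\sqrt{\theta n}/d$.

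**LEMMA 4.** *Let $F:\mathbb R^{n\times d}\to\mathbb R^{n\times d}$ be locally Lipschitz. Suppose that $\sqrt d\,\|F\|_F\le\ell$, and that its Jacobian satisfies $\|F'\|_F\le\ell$ almost everywhere. Then, for $r>0$,*
$$\Pr\big(|d\langle Z,F(Z)\rangle-\operatorname{tr}F'(Z)|\ge r\big)\le4e^{-r/(2\ell)}.$$

PROOF. Let $\varepsilon=\pm1/(2\ell)$. The map $\varepsilon F$ is $\tfrac12$-Lipschitz, so $Z\mapsto Z-\varepsilon F(Z)$ is a bi-Lipschitz bijection. Changing variables in the Gaussian integral gives
$$1=\mathbb E\Big[\det(I-\varepsilon F')\exp\big(\varepsilon d\langle Z,F\rangle-\varepsilon^2d\|F\|_F^2/2\big)\Big].$$
For $j\ge2$ we have $|\operatorname{tr}(\varepsilon F')^j|\le2^{-j}$. Hence $\log\det(I-\varepsilon F')\ge-\varepsilon\operatorname{tr}F'-1/4$. It follows that
$$\mathbb E\exp\big(\varepsilon(d\langle Z,F\rangle-\operatorname{tr}F')\big)\le e^{3/8}<2.$$
Apply Markov's inequality for both signs. □

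**LEMMA 5.** *For each fixed $\mu\in(0,d^3]$,*
$$\Pr\big((\mu,Z)\in\Omega\text{ and }2<m\le3\big)\le p_0:=9n\exp\big(-cd/\sqrt{d+\theta\nu}\big).$$

PROOF. Let $\zeta=\min\{1,(4-m)_+\}$. Fix $k$, and let $y$ be either $v_k$ or $x_k$, with $R=V$ or $X$ accordingly. Define
$$F(Z)=\zeta\,t_ky^T$$
when $(\mu,Z)\in\Omega$, and $F(Z)=0$ otherwise. This field vanishes outside the compact set of controlled points, which lies inside the open set $\Omega$. It is therefore locally Lipschitz everywhere. Also $\|F\|_F\le16$.

By (6) and (7), at almost every controlled point,
$$F'\dot Z=\zeta\,t_kt_k^T\dot Z-\zeta\big[(K_TJ\dot Z)y^T+t_k(K_RJ\dot Z)^T\big]+\langle\nabla\zeta,\dot Z\rangle\,t_ky^T .$$
We bound the three operators on the right.

- The first has trace $\zeta d\|t_k\|^2$ and Frobenius norm at most $16\sqrt d$.
- The second is $J$ followed by a map of Frobenius norm at most $C\sqrt\theta$. Its trace is at most $C\sqrt\theta\,\|J\|_F$ in absolute value. Its Frobenius norm is at most $C\sqrt\theta\,\|J\|$.
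- The third has rank at most one. By (7), $\|\nabla\zeta\|_F\le C(1+\sqrt\theta\,\|J\|)$. Its trace and Frobenius norm obey a bound of the same form.

Lemma 3 now gives
$$\big|\operatorname{tr}F'-\zeta d\|t_k\|^2\big|\le C\sqrt{\theta n}\le d/2,\qquad\|F'\|_F\le C\sqrt{d+\theta\nu}.$$

Apply Lemma 4 with $r=d/2$ to all $2n$ fields. In addition, $\Pr(\|z_k\|>2)\le e^{-d/2}$ for each $k$. Outside an event of probability $p_0$, we thus have $\max_k\|z_k\|\le2$ and, if $\zeta=1$,
$$\|x_k\|^2\le\|t_k\|^2+1,\qquad\|t_k\|^2\le\langle x_k,v_k\rangle+1\le\|x_k\|+1$$
for every $k$. These inequalities imply $\|x_k\|\le2$ and $\|t_k\|\le\sqrt3$. Hence, outside that event, $m\le3$ implies $m\le2$. □

### 4.4 Following the Path

PROOF OF PROPOSITION 1. Write $\mu=s^2$ and $s_0=d^{3/2}$. Consider a $Z$ with $\max_k\|z_k\|\le2$.

*The start.* By (H1), both $\|Q\|$ and $\|L\|$ are at most $n$, so $d^3\ge\|Q\|+\sqrt n\,\|L\|$. For $\mu=d^3$, minimize the coercive function $f$ over $\{\lambda\ge\mu\mathbf 1\}$. At the minimizer, $\partial_if\ge0$, with equality unless $\lambda_i=\mu$. In the latter case $\partial_if=-\|v_i\|^2\le0$. The minimizer is therefore critical. There $\|T\|\le n^{-1/2}$ and $\|Z\|\le2\sqrt n$, so $m\le2$.

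*The speed.* Keep $Z$ fixed and vary $s$. Since $H\succeq\mu\Lambda^{-2}$, equation (6) gives $\|\xi\|\le2\sqrt n\,|\dot s|$. By (7) and Lemma 3, $m$ is Lipschitz in $s$ on any interval of controlled points, with constant $C\sqrt{\theta n}\le Cd$.

*The crossing.* Call $Z$ *good* if $(s^2,Z)\in\Omega$ and $m<3$ for all $s\in(0,s_0]$. Suppose $Z$ is not good. Let $s_1>0$ be the infimum of those $s$ for which both conditions hold on $[s,s_0]$. By compactness, $(s_1^2,Z)\in\Omega$. Since $\Omega$ is open, $m=3$ there. The speed bound shows that the set
$$\{s\in(0,s_0]:(s^2,Z)\in\Omega,\ 2<m\le3\}$$
has length at least $c/d$.

By Lemma 5 and Fubini's theorem, the expected length of this set is at most $s_0p_0$. Hence $Z$ is good except with probability $Cds_0p_0+ne^{-d/2}$, which is within the claimed bound.

*The limit.* For good $Z$, let $\mu\to0$. By (5), a subsequence of the vectors $\lambda$ converges, with $S\succeq d^{-2}I$ in the limit. By (3), the limit is a certificate. □

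PROOF OF THEOREM 2. Take $L=\sigma I$. Then (H1) holds, because $\sigma\ge1/d$. In (H2), we have $\|a\|\le4/\sigma$ and $a^T\Lambda a=a_k+a^TQa$. Since $\|Q\circ\Xi\|\le\|Q\|\le1$ for $\Xi\in\mathcal E$, we may take $\theta=C/\sigma^2$. Then $\theta\nu\le C\sqrt n/\sigma\le Cd$. Apply Proposition 1 and Lemma 1. □

### 4.5 Social Networks

For the recommendation problem, $\bar B=MA\bar U/2$ and $L=\sigma MA/2$. The first three bounds in (H1) hold because $M$ is stochastic. Since $\|P\|\le\sqrt n$, we also have $\|L^{-1}\|\le C\sqrt n/\sigma\le d$ under either hypothesis of Theorem 1.

It remains to verify (H2). Let $a$ be as in (H2) and put $y=M^Ta$. Then
$$\|y\|\le C/\sigma,\qquad(1-\beta)a=y-\beta P^Ty, \tag{8}$$
$$a^T\Lambda a=a_k+y^TDa,\qquad|a^T(Q\circ\Xi)a|\le|a|^TM|D||a|. \tag{9}$$

PROOF OF THEOREM 1(a). The series $M=(1-\beta)\sum_j(\beta P)^j$ gives the entrywise bounds
$$I+\beta P^T\le M^T/(1-\beta),\qquad M^T(I+\beta P^T)=(I+\beta P^T)M^T\le2M^T. \tag{10}$$
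By (8), both $|a|$ and $M^T|a|$ are at most $CM^T|y|$. Their norms are thus at most $C\kappa/\sigma$. By (9), (H2) holds with $\theta=C\kappa^2/\sigma^2$. Since $\|L\|\le\sigma\kappa$, we have $\theta\nu\le C\kappa^3\sqrt n/\sigma\le C\kappa^2d$. Apply Proposition 1 and Lemma 1. □

For part (b), we show that the condition $S\succeq0$ already forces the multipliers to compensate for hubs, up to a logarithm.

**LEMMA 6.** *Let $d\ge2$ and $n\le d^2$, let $\lambda$ be as in (H2), and put $W=\Lambda+|D|$. Then*
$$\big\|W^{-1/2}M|D|W^{-1/2}\big\|\le C\log d.$$

PROOF. Changing the signs of columns preserves the norm, so it suffices to bound $N=W^{-1/2}MDW^{-1/2}$. Its symmetric part is $W^{-1/2}QW^{-1/2}\preceq I$. Hence $\|e^{t(N-I)}\|\le1$ for $t\ge0$.

Next, $N=W^{-1/2}(MDW^{-1})W^{1/2}$, and the middle factor has absolute row sums at most one. Also $d^{-2}\le S_{ii}\le W_{ii}\le3d^3$. Therefore $\|N^j\|\le\sqrt n\,(3d^5)^{1/2}\le2d^4$ for all $j\ge0$, and so $\|(N-I)^q\|\le2^q\cdot2d^4$.

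Fix unit vectors $x,x'$ and let $g(t)=\langle e^{t(N-I)}x,x'\rangle$. Take $q=\lceil\log_2(2d^4)\rceil$ and $t_0=q/(4e)$. On $[0,t_0]$, the Taylor polynomial of $g$ at zero of degree $q-1$ has error at most
$$2d^4(2t_0)^q/q!\le2d^4\,2^{-q}\le1.$$
It is thus bounded by 2 on this interval. A. Markov's inequality states that a polynomial of degree at most $q$, bounded by 2 on $[0,t_0]$, has derivative bounded by $4q^2/t_0$ there. Hence $|g'(0)|\le16eq$, which gives $\|N-I\|\le16eq$. □

PROOF OF THEOREM 1(b). We may assume that $d$ is large. Put $E=a^TWa$ and $I_0=\{i:\lambda_i\le|D_{ii}|\}$. Define $x_i=|y_i|/(1-\beta)$ on $I_0$, and $x_i=|a_i|$ elsewhere. Then
$$|y|\le(1-\beta)x+\beta P^T|y|.$$
This is trivial on $I_0$ and follows from (8) elsewhere. Since $(I-\beta P^T)^{-1}$ is nonnegative, we get $|y|\le M^Tx$. By (8) and (10), $|a|\le CM^Tx$.

On $I_0$ we have $W_{ii}\le2|D_{ii}|\le2$, and elsewhere $W_{ii}\le2\lambda_i$. Lemma 6 therefore gives
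$$\sum_{i\in I_0}W_{ii}a_i^2\le C\big\|W^{-1/2}|D|M^Tx\big\|^2\le C(\log d)^2\,x^TWx\le C(\log d)^2\big(a^T\Lambda a+\|y\|^2\big).$$
The other coordinates contribute at most $2a^T\Lambda a$ to $E$. By (8), (9), and $\|Da\|^2\le E$,
$$E\le C(\log d)^2\big(a_k+\sqrt E/\sigma+1/\sigma^2\big).$$

If $|D_{kk}|\ge\eta$, then $a_k\le\sqrt{E/\eta}$. Otherwise $\sum_iP_{ik}^2\le1/\eta$, and (8) gives $a_k\le C/\sigma$. In both cases $E\le C(\log d)^4/\sigma^2$.

By (9) and Lemma 6, (H2) holds with $\theta=C(\log d)^5/\sigma^2$. Thus $\theta\nu\le\theta n\le c'd^2/\log^2d$, where $c'$ can be made as small as we wish through the constant in the theorem. Proposition 1 and Lemma 1 complete the proof. □

## 5. RECOMMENDATIONS ABOVE THE THRESHOLD

All instances in this section have
$$P=\mathbf 1\mathbf 1^T/n,\qquad\beta=1/2,\qquad\alpha_i=1/2.$$
We call them *complete instances*. They have $\kappa=1$, so Theorem 1(a) applies to them. All constants below are absolute.

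### 5.1 Reduction to a Trend Vector

We use two groups of users. *Attractive* users have $(\gamma_i,\delta_i)=(1/2,0)$, and $n'$ *aversive* users have $(\gamma_i,\delta_i)=(1/8,3/8)$. Let $s$ and $s'$ be the sums of $v_i$ over the two groups. Since $M=(I+P)/2$, equation (1) becomes
$$4G(V)=\sum_{\rm att}\big(\langle u_i,v_i\rangle+\|v_i\|^2\big)+\sum_{\rm av}\Big(\langle u_i,v_i\rangle-\frac{\|v_i\|^2}2\Big)+\frac{\|s+s'/4\|^2}n-\frac{9\|s'\|^2}{16n}+\frac{\langle s+s',\sum_iu_i\rangle}n .$$
The third term is the maximum over $h\in\mathbb R^d$ of $\langle h,s+s'/4\rangle-n\|h\|^2/4$. It is attained at the *trend*
$$h(V)=2(s+s'/4)/n,\qquad\|h(V)\|\le2.$$

For fixed $h$, the users decouple if we omit the last two terms. Maximizing over each $v_i$ gives
$$\Psi(h)=\sum_{\rm att}\big(1+\|u_i+h\|\big)+\frac12\sum_{\rm av}\Big(q_i-(\sqrt{q_i}-1)_+^2\Big)-\frac{n\|h\|^2}4,$$
where $q_i=\|u_i+h/4\|^2$. Consequently, for every strategy $V$ and every $h$,
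$$4G(V)\le\Psi(h(V))+\Big\|\sum_iu_i\Big\|,\qquad4G^*\ge\Psi(h)-\Big\|\sum_iu_i\Big\|-\frac{n'^2}n. \tag{11}$$

In our instances, the base profiles of each group sum to a vector of norm at most one. Let $\omega_i=\|u_i\|^2-\|\bar u_i\|^2-\sigma^2$. These variables are independent and centered, with variance at most $6\sigma^2/d$. For large $d$ and $d\le n\le e^{d/4}$, the following hold with probability at least $0.95$, where $I$ is either group:
$$\max_i\|z_i\|\le2,\quad\|Z\|^2\le\frac{9n}d,\quad\sum_i\omega_i^2\le\frac{C\sigma^2n}d,\quad\Big|\sum_{I}\omega_i\Big|+\Big\|\sum_{I}u_i\Big\|\le1+C\sigma\sqrt n. \tag{12}$$
The last two bounds follow from Markov's inequality. The first two follow from a standard estimate [11]: for $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$.

We will also use the identity
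$$\sqrt{R^2+y}=R+\frac y{2R}-\frac{y^2}{2R\big(\sqrt{R^2+y}+R\big)^2}\qquad(R>0,\ y\ge-R^2). \tag{13}$$

### 5.2 Hardness

**THEOREM 3.** *There are absolute constants $c,C,\sigma_0>0$ with the following property. Let $\sigma=\sigma(d)\in[0,\sigma_0]$ and $n=n(d)$ be computable in time polynomial in $d$, with*
$$C(d+\sigma^2d^2)\le n\le d^{O(1)}.$$
*Suppose that a randomized polynomial-time algorithm, for all large $d$ and every complete base instance with $n(d)$ users, returns with probability at least $1/2$ a strategy of welfare at least $G^*-cn/d$ for the $\sigma$-perturbation. Then NP = RP.*

The probability is over both the perturbation and the algorithm. Real inputs are rounded to polynomially many bits. This changes $G$ by an exponentially small amount, uniformly over strategies, and we omit it below.

The attractive users will push the trend towards a fixed length, inside a subspace on which they have no base opinion. The aversive users will confine it to a polytope. Meeting both demands will require satisfying a formula.

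PROOF. *The source problem.* A not-all-equal clause has three literals on distinct variables, and is satisfied when their values are not all equal. For some $\varepsilon_*>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\varepsilon_*$ fraction of the clauses. This follows from the same statement for 3SAT [15]. Replace each clause $l_1\vee l_2\vee l_3$ by the not-all-equal clauses $(l_1,l_2,w)$ and $(\neg w,l_3,o)$, where $w$ is new for each clause and $o$ is shared. By symmetry, $o$ may be taken to be false.

Take such a formula with $m$ clauses, where $m$ is large, and $N\le3m$ variables, all of which occur. Set $d=m^5$. Let $p_j$ be the number of occurrences of variable $j$, divided by $3m$. For $h\in\mathbb R^d$, put
$$x_j=h_j/\sqrt{3p_j}\quad(j\le N),\qquad h_{\rm out}=(h_j)_{j>N}.$$

Consider the constraints $|x_j|\le1$ for each variable and $|\pm x_i\pm x_j\pm x_l|\le1$ for each clause, with signs given by its literals. Since $1/(3m)\le p_j\le1/3$, each constraint can be written as $|\langle a,h\rangle|\le\tau$, with $\|a\|=1$ and $(3m)^{-1/2}\le\tau\le1$.

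*The base instance.* Take $\sigma_0\le1/2$. For each constraint, let $r\in[1/2,1]$ solve
$$r^2+r\tau/2+\sigma^2=13/16.$$
Create $m\lceil n/d\rceil$ aversive users with base profile $ra$, and equally many with base profile $-ra$. For aversive user $i$, write her base profile as $r_ia_i$ and her threshold as $\tau_i$. There are at most $4m$ constraints, so $n'\le16n/m^3$.

All other users are attractive. They receive base profiles $\pm\sqrt{1-\sigma^2}\,e_j$ in opposite pairs, spread as evenly as possible over $j>N$. At most one is unpaired. Each such coordinate receives at least $n/(4d)$ users.

*The welfare estimate.* Define
$$\Pi(h)=n(\|h\|^2-3)^2+\frac nd\|h_{\rm out}\|^2+\sum_{\rm av}\big(\langle a_i,h\rangle-\tau_i\big)_+^2,$$
$$\mathrm{err}=1+\sigma\sqrt n+\sigma^2n/d+n'^2/n.$$
We claim that, under (12), there is a number $\Psi_0$ such that
$$\Psi(h)\le\Psi_0-c\,\Pi(h)+C\,\mathrm{err}\quad\text{if }\|h\|\le2,\qquad\Psi(h)\ge\Psi_0-C\,\mathrm{err}\quad\text{if }\Pi(h)=0. \tag{14}$$

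Let $\|h\|\le2$ and $R=\sqrt{1+\|h\|^2}$. For attractive and aversive users, respectively,
$$y_i:=\|u_i+h\|^2-R^2=2\langle\bar u_i,h\rangle+\big[\omega_i+2\sigma\langle z_i,h\rangle\big],$$
$$q_i-1=\frac{r_i}2\big(\langle a_i,h\rangle-\tau_i\big)+\frac{\|h\|^2-3}{16}+\Big[\omega_i+\frac\sigma2\langle z_i,h\rangle\Big].$$
By (12), the squares of all bracketed terms sum to at most $C\sigma^2n/d$. Also $\sum_{\rm att}y_i$ and $\langle\sum_{\rm av}u_i,h\rangle$ are $O(\mathrm{err})$. These bounds are uniform in $h$.

Apply (13) to the attractive users, and write $(\sqrt{q_i}-1)_+=(q_i-1)_+/(\sqrt{q_i}+1)$ for the others. We obtain
$$\Psi(h)=\text{const}+\phi(R)-\sum_{\rm att}w_iy_i^2-\sum_{\rm av}w_i(q_i-1)_+^2+O(\mathrm{err}).$$
Here the constant does not depend on $h$, the weights $w_i=w_i(h)$ lie in $[c,C]$, and
$$\phi(R)=(n-n')R-\Big(\frac n4-\frac{n'}{32}\Big)(R^2-1)=\phi(2)-\frac n4(R-2)^2+O(n'|R-2|).$$
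Set $\Psi_0=\text{const}+\phi(2)$.

If $\Pi(h)=0$, then $R=2$, and $|y_i|$ and $(q_i-1)_+$ are bounded by the absolute values of their brackets. This proves the second part of (14).

For the first part, note that $\phi(R)\le\phi(2)-n(R-2)^2/8+Cn'^2/n$. We also have $\|h\|^2-3=(R-2)(R+2)$ and $\sum_{\rm att}\langle\bar u_i,h\rangle^2\ge c(n/d)\|h_{\rm out}\|^2$. The formulas for $y_i$ and $q_i$ thus give
$$\Pi(h)\le C\Big(n(R-2)^2+\sum_{\rm att}y_i^2+\sum_{\rm av}(q_i-1)_+^2+\sigma^2n/d\Big).$$
This proves (14).

*Decoding.* Suppose the formula is satisfiable. A satisfying assignment $x\in\{\pm1\}^N$, with $h_{\rm out}=0$, gives $\Pi(h)=0$. With probability at least $0.45$, (12) holds and the algorithm succeeds. By (11) and (14), its output $V$ then satisfies
$$\Pi(h(V))\le C\big(G^*-G(V)+\mathrm{err}\big).$$
Moreover,
$$\frac{\mathrm{err}}{n/d}\le\frac dn+\frac{\sigma d}{\sqrt n}+\sigma_0^2+\frac{256}m.$$
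For any prescribed $\varepsilon\in(0,1/12)$, we can therefore choose the constants of the theorem so that $\Pi(h(V))\le\varepsilon n/d$ for all large $m$.

Let $x$ now correspond to $h(V)$. A constraint whose left side, written in terms of $x$, equals $1+t$ with $t>0$ contributes at least $m(n/d)\tau^2t^2\ge nt^2/(3d)$ to $\Pi$. Thus every left side is at most $1+\sqrt{3\varepsilon}<3/2$. In particular $x_j^2\le1+7\sqrt\varepsilon$. On the other hand,
$$\sum_jp_jx_j^2=\big(\|h\|^2-\|h_{\rm out}\|^2\big)/3\ge1-\sqrt\varepsilon.$$
So the variables with $|x_j|\le1/2$ have total weight $\sum p_j$ at most $11\sqrt\varepsilon$. They occur in at most $33\sqrt\varepsilon\,m$ clauses. Every other clause is satisfied by the signs of $x$, because three literals of equal sign would have a sum exceeding $3/2$ in absolute value.

Choose $\varepsilon$ with $33\sqrt\varepsilon<\varepsilon_*$. Accept if the decoded assignment violates less than an $\varepsilon_*$ fraction of the clauses. This test accepts satisfiable formulas with constant probability and never accepts formulas on the other side of the gap. Hence NP = RP. □

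### 5.3 Failure of the Relaxation

Our last result needs neither aversion nor a complexity assumption. It covers all $\sigma\le1$, including the centered Gaussian prior.

**THEOREM 4.** *Let $0\le\sigma\le1$, let $d$ be sufficiently large, and let $n$ be even with $C(d+\sigma^2d^2)\le n\le e^{d/4}$. Take the complete instance in which all users are attractive and have base profiles $\pm\sqrt{1-\sigma^2}\,e_j$, in opposite pairs spread as evenly as possible over all $d$ coordinates. With probability at least $0.9$, the value of (2) for its $\sigma$-perturbation is at least $G^*+cn/d$.*

PROOF. Append a zero coordinate to every $u_i$. A strategy $(V,w)$ in dimension $d+1$ has welfare $G(V)+w^TQw$. This is also the value in (2) of the feasible matrix
$$(x,1)(x,1)^T+(w,0)(w,0)^T,$$
where $x=\operatorname{col}(V)$ and $w$ is padded with zeros. Apply (11) in dimension $d+1$ with $h=\rho e_{d+1}$. Under (12), four times the value of (2) is at least $\max_\rho\Psi^+(\rho)-1-C\sigma\sqrt n$, where
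$$\Psi^+(\rho)=n+\sum_i\sqrt{\|u_i\|^2+\rho^2}-n\rho^2/4 .$$

We compare this with $\Psi(h)$ for $h\in\mathbb R^d$ of norm $\rho\le2$. If $\rho\le1$, then (12) and the Cauchy–Schwarz inequality give $\Psi(h)\le n(3/4+\sqrt2+o(1))$ as $d\to\infty$. In contrast, $\Psi^+(\sqrt3)\ge n(9/4-o(1))$, which is larger by at least $cn$.

If $1\le\rho\le2$, apply (13) with $R^2=\|u_i\|^2+\rho^2$ and $y=2\langle u_i,h\rangle$. This gives
$$\Psi(h)\le\Psi^+(\rho)+2\|\chi(\rho)\|-c\|Uh\|^2,\qquad\chi(\rho)=\sum_i\frac{u_i}{\sqrt{\|u_i\|^2+\rho^2}}.$$
Each summand of $\chi$, and its derivative in $\rho$, is an odd $C$-Lipschitz function of $u_i$. Since the base profiles are paired, $\chi(\rho)$ and $\chi'(\rho)$ have mean zero and second moments at most $C\sigma^2n$. Hence, with probability at least $0.98$,
$$\sup_{1\le\rho\le2}\|\chi(\rho)\|\le\|\chi(1)\|+\int_1^2\|\chi'\|\le C\sigma\sqrt n .$$

Finally, $(1-\sigma^2)\frac n{2d}I\preceq\bar U^T\bar U\preceq\frac{2n}dI$. The singular value estimate of Section 5.1 gives $Z^TZ\succeq\frac n{2d}I$ and $\|\bar U^TZ\|\le3\|\bar U\|$, with probability $1-o(1)$. Therefore
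$$U^TU\succeq\Big(\frac n{2d}-6\sqrt{2n/d}\Big)I\succeq\frac n{4d}I.$$
By (11), the value of (2) exceeds $G^*$ by at least $cn/d-C(1+\sigma\sqrt n)$. The lower bound on $n$ completes the proof. □

## 6. CONCLUSIONS

For fixed small $\sigma$ and influence matrices of bounded norm, the SDP of [16] gives optimal recommendations to a number of users of order $\sigma^2d^2$. Unless NP = RP, no polynomial-time algorithm improves this range by more than a constant factor. The exactness proof relies on a bound on the sensitivity of the dual multipliers, and applies to other quadratic models of interest drift through Theorem 2.

Several questions remain. We have not computed the constants, so our theorems do not certify the particular experiments with $d=10$ in [16]. For instances with neutral hubs, our bound loses a factor $\kappa^2$. We do not know whether this loss, or the logarithms in Theorem 1(b), is necessary. Finally, our lower bounds use the complete graph, and particular sparse networks may remain tractable for much larger populations.
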